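# Local normal expansions for the noncentral Wishart distribution, uniform in the dimension and the noncentrality, and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouimet expanded, to second order and in fixed dimension, the ratio of the central Wishart density to the symmetric matrix-variate normal density with matching moments. We prove such an expansion to every order for the noncentral Wishart distribution, with no restriction on the rank or size of the noncentrality matrix. The dimension $d$ may be as large as a small multiple of the number $\nu$ of degrees of freedom, and the constant in the remainder depends only on the order. We deduce higher-order approximations in $L^1$. We also show that the total variation distance to the normal law has exact order $\min\{1,(\sum_j j(d+1-j)/(\nu+\omega_j))^{1/2}\}$, where $\omega_1\le\dots\le\omega_d$ are the noncentrality eigenvalues, and we find its limiting profile as $d/\nu\to0$, uniformly in the noncentrality.

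*Keywords:* high dimension, local approximation, matrix-variate normal, noncentral Wishart distribution, phase transition, total variation

*2020 MSC:* Primary 62E20; Secondary 62H10, 60B20

## 1. Introduction

Write $\mathcal S^d$, $\mathcal S^d_+$ and $\mathcal S^d_{++}$ for the real symmetric, positive semidefinite and positive definite $d\times d$ matrices. For real $\nu>d-1$, put
$$n=\tfrac12d(d+1),\qquad \delta=\tfrac12(d+1),\qquad m=\tfrac\nu2-\delta .$$
The Wishart law with scale $S\in\mathcal S^d_{++}$ and standardized noncentrality $\Omega\in\mathcal S^d_+$ has density
$$K(X)=\frac{(\det X_0)^m\,e^{-\frac12\operatorname{tr}(X_0+\Omega)}}{2^{\nu d/2}\,\Gamma_d(\nu/2)\,(\det S)^{\delta}}\ {}_0F_1\Big(\frac\nu2;\frac14\Omega^{1/2}X_0\Omega^{1/2}\Big),\qquad X\in\mathcal S^d_{++}. \tag{1}$$
Here $X_0=S^{-1/2}XS^{-1/2}$, $\Gamma_d$ is the multivariate gamma function, and ${}_0F_1$ is the Bessel function of matrix argument. If $W$ has this law with $S=I$, then
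$$\log\mathbb E\,e^{\frac12\operatorname{tr}[H(W-\nu I-\Omega)]}=-\tfrac\nu2\operatorname{tr}[\log(I-H)+H]+\tfrac12\operatorname{tr}[\Omega H^2(I-H)^{-1}] \tag{2}$$
whenever $I-H\in\mathcal S^d_{++}$ or $iH\in\mathcal S^d$; see [14, Section 10.3] and [12].

Let $\omega_1\le\dots\le\omega_d$ be the eigenvalues of $\Omega$, and let $\mathcal L_M(H)=MH+HM$. Set
$$A=\tfrac\nu2I+\Omega,\qquad a_i=\tfrac\nu2+\omega_i,\qquad a=a_1,\qquad B=\mathcal L_A^{-1}(X_0-\nu I-\Omega),\qquad \Delta=A^{1/2}B .$$
The quadratic part of (2) is $\frac12\operatorname{tr}(AH^2)$. The symmetric matrix-variate normal (SMN) density with the first two moments of (1) is therefore
$$g(X)=\frac{\exp\{-\frac12\operatorname{tr}(\Delta^\top\Delta)\}}{\sqrt{2^d(2\pi)^n(\det S)^{d+1}\prod_{i\le j}(a_i+a_j)}},\qquad X\in\mathcal S^d. \tag{3}$$

For $\Omega=0$, Ouimet [17, Theorem 1] expanded $\log(K/g)$ and $K/g$ through order $\nu^{-1}$, on a region $\|\Delta\|=O(\nu^{1/6})$ and with constants depending on $d$. He later treated $d=1$ with noncentrality $o(\sqrt\nu)$ [18]. In fixed dimension, asymptotic normality of the noncentral law is classical [9], as are approximations by a central Wishart law [11].

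The high-dimensional results known to us concern $\Omega=0$. The total variation threshold $\nu\asymp d^3$ is due to Jiang and Li [10] and Bubeck et al. [4], and Rácz and Richey [19] computed the transition profile. Meyer [13] gave a non-asymptotic upper bound, and Gaunt and Ouimet [8] a Wasserstein bound. Chételat and Wells [6] constructed approximations beyond the threshold.

Our main result, Theorem 1, extends [17, Theorem 1] to arbitrary $\Omega$, to all orders, to $\|\Delta\|$ of order $\sqrt a$, and to $d$ proportional to $\nu$. The main difficulty is the factor ${}_0F_1$, which is absent from the central case and whose argument may have eigenvalues on many different scales. The remainder we obtain is sensitive to these scales. This allows us, in Section 3, to locate the normal phase transition for every $\Omega$. Proofs are in Section 4 and Appendix A.

**Remark 1 (Notation).** The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are universal unless a subscript shows a dependence. They may change from line to line. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $\operatorname{tr}$ for the trace of a matrix and $\operatorname{Tr}$ for the trace of a linear map on symmetric matrices. Unrestricted indices run over $[d]=\{1,\dots,d\}$. The laws with densities $K$ and $g$ are $\mathbb P$ and $\mathbb Q$.

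## 2. Main result

Define the matrices
$$\Lambda=\tfrac12A^{-1}+\sum_j(A+a_jI)^{-1},\qquad V=\mathcal L_A^{-1}\big((d+1)I-B\Omega B\big),$$
and the scalars
$$R=\sqrt d+\|\Delta\|,\qquad \varepsilon=R/\sqrt a,\qquad \Xi=\operatorname{tr}(VAV)+R^2\operatorname{tr}(B^2)+d\operatorname{tr}\Lambda .$$
For $s=(s_1,\dots,s_d)$, write $t_k=\sum_is_i^{-k}$ and
$$\Phi_1(m;s)=\frac1{16}\sum_{i,j}\frac1{s_i+s_j}+\frac{3t_1}{32}-\frac{m^2}{96}\Big(4t_1^3+12t_1t_2+7t_3-\sum_{i,j}\frac6{s_is_j(s_i+s_j)}\Big). \tag{4}$$

**Theorem 1.** *There are polynomials $P_1,P_2,\dots$ in $B$, with $\deg P_k\le k+2$ and coefficients depending on $(d,\nu,\Omega)$, with the following property. For each $N\ge1$ there is a constant $C_N$ such that, for all $d\ge1$, $\nu\ge C_Nd$, $S\in\mathcal S^d_{++}$, $\Omega\in\mathcal S^d_+$, and all $X$ in the bulk $\mathcal B=\{X\in\mathcal S^d:\varepsilon\le1/20\}$,*
$$\Big|\log\frac{K(X)}{g(X)}-\sum_{k=1}^NP_k\Big|\le C_N\,\Xi\,\varepsilon^{N-1}. \tag{5}$$
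*On $\mathcal B$ we have $P_k=O_k(\Xi\varepsilon^{k-2})$ for $k\ge2$. Multiplying $(\nu,\Omega)$ by $\lambda$, with $\Delta$ fixed, multiplies $P_k$ by $\lambda^{-k/2}$. The first two polynomials are*
$$P_1=\tfrac16\operatorname{tr}[(\nu I+3\Omega)B^3]-\tfrac12\operatorname{tr}[((d+1)I+\Lambda\Omega)B], \tag{6}$$
$$\begin{aligned}P_2={}&-\tfrac18\operatorname{tr}[(\nu I+4\Omega)B^4]+\tfrac{d+1}4\operatorname{tr}(B^2+\Lambda)-\tfrac12\operatorname{tr}(VAV)-\tfrac12\operatorname{tr}(\Lambda\Omega V)\\&+\tfrac14\operatorname{Tr}\big[(\mathcal L_A^{-1}\mathcal L_{\Omega^{1/2}B\Omega^{1/2}})^2\big]+\Phi_1(\tfrac\nu2;a_1,\dots,a_d).\end{aligned} \tag{7}$$

All the $P_k$ are Taylor coefficients of the function (16) below. The typical size of the remainder is governed by
$$\tau^2=\sum_{i\le j\le k}\Big(1+\frac{\mathbf 1_{\{i=k\}}}3\Big)\frac{(\nu+\omega_i+\omega_j+\omega_k)^2}{(a_i+a_j)(a_j+a_k)(a_i+a_k)}\ \asymp\ \sum_j\frac{j(d+1-j)}{\nu+\omega_j}. \tag{8}$$
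Lemma 4 shows that $\mathbb E_{\mathbb Q}P_1^2=\tau^2$, and that the right side of (5) has mean $O_N(\tau^2(d/a)^{(N-1)/2})$ under both laws. Here is a coarser form of the theorem, together with an expansion of the ratio itself.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\log\frac{K(X)}{g(X)}=\sum_{k=1}^NP_k+O_N\bigg(\frac{d\,(\sqrt d+\|\Delta\|)^{N+3}}{(\nu+\omega_1)^{(N+1)/2}}\bigg). \tag{9}$$
*If $\nu\ge C_2d$, $X\in\mathcal B$ and $|P_1|+\Xi\le\gamma$, then*
$$\frac{K(X)}{g(X)}=1+P_1+\big(P_2+\tfrac12P_1^2\big)+O_\gamma\big(\Xi\varepsilon+|P_1|^3+\Xi^{3/2}\big). \tag{10}$$

When $\Omega=0$, we have $\Delta=(X_0-\nu I)/\sqrt{2\nu}$, and (6)–(7) reduce to
$$P_1=\frac1{\sqrt\nu}\Big\{\frac{\sqrt2}3\operatorname{tr}\Delta^3-\frac{d+1}{\sqrt2}\operatorname{tr}\Delta\Big\},\qquad P_2=\frac1\nu\Big\{-\frac{\operatorname{tr}\Delta^4}2+\frac{d+1}2\operatorname{tr}\Delta^2-\frac{d(2d^2+3d-1)}{24}\Big\}.$$
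Thus (9) with $N=2$ and (10) contain both assertions of [17, Theorem 1].

The remainder is attained, up to a constant, for every $N$ and $d$. Indeed, for $\Omega=0$, expanding $\log\det(I+B)$ in (1) gives
$$P_k(B)-P_k(0)=(-1)^{k+1}\Big\{\frac{\nu\operatorname{tr}B^{k+2}}{2(k+2)}-\frac{(d+1)\operatorname{tr}B^k}{2k}\Big\}.$$
At $\Delta=tI$ with $\sqrt d\ll t\ll\sqrt\nu$, the term $P_{N+1}$ has the order of the error in (9). By (9) at order $N+1$, what follows it is smaller.

We have not computed the constants $C_N$, and the range $d-1<\nu<C_Nd$ is not covered. It would be interesting to know whether (5) persists there when $\omega_1\gg d$.

## 3. Applications

### 3.1. Higher-order approximations in growing dimension

Exponentiating the expansion gives approximations that remain accurate after the normal one has failed.

**Theorem 2.** *Let $N\ge1$ and $\nu\ge C_Nd$. Put $\mathcal B_N=\mathcal B\cap\{\Xi\varepsilon^{N-1}\le1\}$ and $g_N=g\,e^{P_1+\dots+P_N}\mathbf 1_{\mathcal B_N}$. Then, for all $S$ and $\Omega$,*
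$$\int_{\mathcal S^d}|K-g_N|\le C_N\,\tau^2\,(d/a)^{(N-1)/2}.$$

Since $\tau^2=O(d^3/a)$, every regime $d\le\nu^{1-\gamma}$ with $\gamma>0$ is covered by some $N$, uniformly in $\Omega$. These are the regimes that Chételat and Wells [6] reach for $\Omega=0$ with different approximants. We do not claim to improve their exponents in that case.

### 3.2. Total variation and Hellinger distances between the noncentral Wishart and SMN distributions

Let $\mathrm{TV}=\frac12\int|K-g|$ and $\mathcal H^2=\int(\sqrt K-\sqrt g)^2$.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $d\ge1$, $\nu\ge Cd$, $S$ and $\Omega$:*

(a) $\big|\mathrm{TV}-\frac12\mathbb E_{\mathbb Q}|P_1|\big|\le C\tau^2$;

(b) $\mathrm{TV}\asymp\mathcal H\asymp\min(1,\tau)$, *and* $1-\mathrm{TV}\le C\exp(-c\tau^{2/3})$;

(c) $\big|\mathrm{TV}-\operatorname{erf}(\tau/\sqrt8)\big|\le C\sqrt{d/a}\,\log^3(a/d)$.

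In this range, the normal approximation holds in total variation if and only if
$$\sum_j\frac{j(d+1-j)}{\nu+\omega_j}\to0 .$$
Three cases illustrate the criterion.

- If $\Omega=\omega I$, then $\tau^2=d(d^2+3d+4)(\nu+3\omega)^2/\{6(\nu+2\omega)^3\}$. For $\omega=0$, part (c) recovers the profile of [19].
- If $\Omega$ has rank at most $d/2$, the threshold stays at $\nu\asymp d^3$, however large $\Omega$ is.
- If $\Omega$ has $r\ge1$ zero eigenvalues and the others exceed $d^2\nu$, then $\tau^2\asymp r^2d/\nu$. For $r=1$, the condition $\nu\gg d$ already suffices.

## 4. Proofs

By a change of variables we may take $S=I$ and $\Omega=\operatorname{diag}(\omega_i)$. Put $\rho=d\operatorname{tr}\Lambda$.

For a complex symmetric $H$, let $\|H\|_A=\|A^{1/2}H\|$ and $|H|_A=\|A^{1/2}H\|_F$. Then
$$\begin{aligned}&\|H\|\le a^{-1/2}\|H\|_A,&&\|\mathcal L_A^{-1}H\|_A\le a^{-1/2}\|H\|,&&\|H\Omega H'\|\le\|H\|_A\|H'\|_A,\\&\|H\|_F\le a^{-1/2}|H|_A,&&|\mathcal L_A^{-1}H|_A\le a^{-1/2}\|H\|_F,&&\|H\Omega H'\|_F=\|H'\Omega H\|_F\le\|H\|_A|H'|_A.\end{aligned} \tag{11}$$
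The middle column follows from $\mathcal L_A^{-1}H=\int_0^\infty e^{-uA}He^{-uA}du$ and $\|A^{1/2}e^{-uA}\|\le(2eu)^{-1/2}$.

For a complex symmetric $M$, let $\mathcal T(M)=\mathcal L_A^{-1/2}\mathcal L_M\mathcal L_A^{-1/2}$, acting on complex symmetric matrices. With $\widetilde M=A^{-1/2}MA^{-1/2}$,
$$\|\mathcal T(M)\|\le\|\widetilde M\|,\qquad \|\mathcal T(M)\|_F\le2\sqrt d\,\|\widetilde M\|_F,\qquad \operatorname{Tr}\mathcal T(M)=\operatorname{tr}(\Lambda M). \tag{12}$$
The first bound follows from $\operatorname{tr}(H'^*\mathcal L_MH)=2\operatorname{tr}(H'^*MH)$. For the second, left and right multiplication by $M$ each contribute an operator whose squared Frobenius norm, on all matrices, is
$$\sum_{i,j,k}\frac{|M_{ij}|^2}{(a_i+a_k)(a_j+a_k)}\le d\|\widetilde M\|_F^2 .$$
The trace equals $\sum_{i\le j}(M_{ii}+M_{jj})/(a_i+a_j)$. We also record that $\operatorname{tr}\Lambda=2\operatorname{Tr}\mathcal L_A^{-1}$, and that $|\Lambda|_A^2\le\rho$ because $a_i\Lambda_{ii}\le d$.

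Finally, for $Y\in\mathcal S_+^d$ with eigenvalues $y_i$, put $s_i=\sqrt{m^2+y_i}$ and define $\phi(s)$ by
$${}_0F_1\Big(\frac\nu2;\frac Y4\Big)=\frac{2^{\nu d/2}\,\Gamma_d(\nu/2)\,e^{\phi(s)}}{\sqrt{2^d(2\pi)^n\prod_{i\le j}(s_i+s_j)}}\prod_i\frac{e^{s_i}}{(s_i+m)^m}. \tag{13}$$
Lemmas 1 and 3 provide an expansion $\Phi_1+\Phi_2+\cdots$ of $\phi$, controlled by the weights
$$\mathcal W_k(s)=\frac{d^k}{\min_i|s_i|^{k-1}}\sum_{i\le j}\frac1{|s_i+s_j|}.$$

**Proof of Theorem 1.** We insert a complex parameter $z$ into the saddlepoint equation [7] for $2m$ degrees of freedom, and then use Cauchy's estimates. Fix $X\in\mathcal B$ and let $|z|<r_0=1/(10\varepsilon)$. Then
$$r_0\ge2,\qquad |z|a^{-1/2}\le1/(10R),\qquad \delta\le d\le R^2 .$$

*Step 1: the saddlepoint.* By (11), the map
$$U\mapsto B+z\mathcal L_A^{-1}\big[(d+1)(I+zU)-U\Omega U\big]$$
preserves the ball $\|U\|_A\le2R$ of complex symmetric matrices. Its Lipschitz constant there is at most $\frac1{50}+\frac25<\frac12$. Its fixed point $U_z$ is holomorphic in $z$, is real for real $z$, and satisfies $\|zU_z\|\le1/5$. Writing $U_z=B+zV_z$, we have
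$$V_z=V+z\mathcal L_A^{-1}\big[(d+1)(B+zV_z)-V_z\Omega U_z-B\Omega V_z\big]. \tag{14}$$
Hence $|V_z|_A\le|V|_A+\frac15R\|B\|_F+\frac12|V_z|_A$, and so
$$|V_z|_A+R\|U_z\|_F=O(\sqrt\Xi). \tag{15}$$

Put $m_z=\nu/2-\delta z^2$ and
$$T_z=m_zI+\Omega^{1/2}(I+zU_z)\Omega^{1/2}=A+M_z,\qquad M_z=z\Omega^{1/2}U_z\Omega^{1/2}-\delta z^2I .$$
Then $\|\widetilde M_z\|\le\frac15+\frac1{100}<\frac12$. Testing against unit eigenvectors shows that the eigenvalues $s_i(z)$ of $T_z$ satisfy
$$\operatorname{Re}s_i(z)\ge a/2,\qquad \max(|m_z|,|s_i(z)|)\le3\operatorname{Re}s_i(z).$$
The eigenvalues of $\mathcal L_{T_z}$ are $s_i(z)+s_j(z)$, $i\le j$. The sum of the moduli of the eigenvalues of an operator is at most its trace norm. Applying this to $\mathcal L_{T_z}^{-1}=\mathcal L_A^{-1/2}(1+\mathcal T(M_z))^{-1}\mathcal L_A^{-1/2}$ gives $\sum_{i\le j}|s_i(z)+s_j(z)|^{-1}\le\operatorname{tr}\Lambda$. Consequently
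$$\mathcal W_k(s(z))\le(2d/a)^{k-1}\rho .$$

*Step 2: a generating function.* Define
$$G(z)=G_{-1}(z)+G_0(z)+\sum_{k=1}^Nz^{2k}\Phi_k(m_z;s(z)), \tag{16}$$
where
$$G_{-1}(z)=\frac{m_z}{z^2}\operatorname{tr}[\log(I+zU_z)-zU_z]-\frac12\operatorname{tr}(U_z\Omega U_z)+\frac12\operatorname{tr}(BAB),$$
$$G_0(z)=-\tfrac12\operatorname{Tr}\log(1+\mathcal T(M_z)).$$
The $\Phi_k$ are symmetric and holomorphic, so $G$ is holomorphic on $|z|<r_0$.

At $z=1$, with $\Sigma=I+U_1$, the fixed point equation reads $X=2m\Sigma+\Sigma\Omega\Sigma$. In particular $X\in\mathcal S^d_{++}$, and
$$T_1^2=m^2I+\Omega^{1/2}X\Omega^{1/2},\qquad \det(T_1+mI)=\det X/\det\Sigma .$$
It follows that
$$m\log\frac{\det X}{\det(T_1+mI)}-\frac12\operatorname{tr}(X+\Omega)+\operatorname{tr}T_1=m\operatorname{tr}(\log\Sigma-U_1)-\frac12\operatorname{tr}(U_1\Omega U_1).$$
Combining (1), (3) and (13), we obtain $\log(K/g)=G_{-1}(1)+G_0(1)+\phi(s(1))$. Lemma 3 then yields
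$$\log(K/g)=G(1)+O_N\big((d/a)^N\rho\big)=G(1)+O_N(\Xi\varepsilon^{2N}). \tag{17}$$

*Step 3: a bound on the disc.* We claim that
$$G(z)=zP_1+O_N(|z|^2\,\Xi),\qquad |z|<r_0, \tag{18}$$
with $P_1$ given by (6). By Lemma 1 and the inequality $2|z|^2d/a\le1$, the sum in (16) is $O_N(|z|^2\rho)$.

Let $h(x)=x^{-4}\{\log(1+x)-x+x^2/2-x^3/3\}$, so that $h(0)=-1/4$. Using $\operatorname{tr}(BAV_z)=\frac12\operatorname{tr}(B\mathcal L_AV_z)$ and (14), we get
$$\begin{aligned}G_{-1}(z)={}&z\big\{\tfrac16\operatorname{tr}[(\nu I+3\Omega)B^3]-\delta\operatorname{tr}B\big\}\\&+z^2\Big\{\tfrac\delta2\operatorname{tr}U_z^2-\delta\operatorname{tr}(BU_z)-\tfrac12\operatorname{tr}(V_zAV_z)+\tfrac12\operatorname{tr}[B(V_z\Omega U_z+B\Omega V_z)]\\&\qquad\quad+\tfrac\nu6\operatorname{tr}[V_z(U_z^2+U_zB+B^2)]-\tfrac{\delta z}3\operatorname{tr}U_z^3+m_z\operatorname{tr}[U_z^4h(zU_z)]\Big\}.\end{aligned} \tag{19}$$
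Each term in the second pair of braces is $O(\Xi)$. This follows from (11), (15), the bounds $\|B\|,\|U_z\|\le2R/\sqrt a$, and $\nu,|m_z|\le2a$.

By (12),
$$G_0(z)=-\tfrac z2\operatorname{tr}(\Lambda\Omega B)+\tfrac{z^2}2\big\{\delta\operatorname{tr}\Lambda-\operatorname{tr}(\Lambda\Omega V_z)\big\}+\tfrac12\operatorname{Tr}\big[\mathcal T(M_z)-\log(1+\mathcal T(M_z))\big]. \tag{20}$$
Here $|\operatorname{tr}(\Lambda\Omega V_z)|\le|\Lambda|_A|V_z|_A=O(\Xi)$. The last trace has modulus at most $\|\mathcal T(M_z)\|_F^2$, and
$$\|\mathcal T(M_z)\|_F\le2\sqrt d\,|z|\,\|U_z\|_F+2\delta|z|^2\sqrt{\operatorname{tr}\Lambda/a}=O(|z|\sqrt\Xi).$$
This proves (18).

*Step 4: the coefficients.* For $k\le N$, let $P_k$ be the coefficient of $z^k$ in $G$; it does not depend on $N$. By (18) and Cauchy's estimates, the coefficient of $z^k$ is $O_N(\Xi(10\varepsilon)^{k-2})$ for every $k\ge2$. Summing over $k>N$ and using (17) gives (5).

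Both $zU_z$ and $z^2G(z)$ are holomorphic functions of $(zB,z^2)$ near the origin. Hence $P_k$ is a polynomial in $B$ of degree at most $k+2$. Replacing $(\nu,\Omega,B)$ by $(\lambda\nu,\lambda\Omega,\lambda^{-1/2}B)$ replaces $G(z)$ by $G(\lambda^{-1/2}z)$, which gives the scaling property.

Formula (7) is read from (16), (19) and (20). The only simplification needed is that, at $z=0$, the two terms linear in $V$ in (19) add up to
$$\tfrac12\operatorname{tr}(B^2\mathcal L_AV)=\delta\operatorname{tr}B^2-\tfrac12\operatorname{tr}(\Omega B^4).\qquad\square$$

**Proof of Corollary 1.** By (11), $\|V\|_A\le3R^2/\sqrt a$. Also $\operatorname{tr}B^2\le dR^2/a$ and $\rho\le d^3/a$. So, for every $X\in\mathcal S^d$,
$$\Xi\le11\,dR^4/a, \tag{21}$$
and (9) follows. For (10), exponentiate $\log(K/g)=P_1+P_2+O(\Xi\varepsilon)$, using $P_2=O(\Xi)$ and $|P_1|\Xi\le|P_1|^3+\Xi^{3/2}$. $\square$

**Proof of Theorem 2.** On $\mathcal B_N$, Theorem 1 gives $|1-g_N/K|=O_N(\Xi\varepsilon^{N-1})$. Applying Markov's inequality to $\mathbb P(\mathcal B_N^c)$, we obtain
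$$\int|K-g_N|\le C_N\,\mathbb E_{\mathbb P}\big[\Xi\varepsilon^{N-1}+\varepsilon^{N+1}\big].$$
Lemma 4(i)–(ii) concludes the proof. $\square$

**Proof of Theorem 3.** Expectations are under $\mathbb Q$. Let $f(x)=(1-e^x)_+$, which is 1-Lipschitz with values in $[0,1]$. We have $\mathrm{TV}=\mathbb E(1-K/g)_+$, and $\mathbb Q(\mathcal B^c)=O(d/a)$ by Lemma 4. Theorem 1 and Lemma 4 therefore give, for $N=1,2$,
$$\mathrm{TV}=\mathbb Ef(P_1+\dots+P_N)+O\big(d/a+\tau^2(d/a)^{(N-1)/2}\big). \tag{22}$$

(a) Take $N=1$, and use $d/a=O(\tau^2)$, $\mathbb EP_1=0$ and $|f(x)-(-x)_+|\le x^2/2$.

(b) The polynomial $P_1$ is odd and $\mathcal B$ is symmetric in $B$. Since $2e^{x/2}\ge2+x$,
$$\mathcal H^2\le2\mathbb Q(\mathcal B^c)-\mathbb E[\mathbf 1_{\mathcal B}\log(K/g)]=O(\tau^2).$$
As $\mathrm{TV}\le\mathcal H\le\sqrt2$, the upper bounds follow.

Put $\theta_k=\sum_{j\le k}j(k+1-j)/a_j$ and $\theta=\theta_d\asymp\tau^2$. All $L^p$ norms, $1\le p<\infty$, are equivalent on the third Wiener chaos [15, Section 2.8], so $\mathbb E|P_1|\asymp\tau$. By (a), there is a universal $\theta_*\in(0,1)$ such that $\mathrm{TV}\ge c\sqrt\theta$ when $\theta\le\theta_*$.

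By (2), the principal submatrix indexed by $J\subset[d]$ is noncentral Wishart under $\mathbb P$, with noncentralities $(\omega_j)_{j\in J}$. Under $\mathbb Q$ it has the matching SMN law. Under both laws, submatrices indexed by disjoint sets are independent.

Enlarging $C$, we may assume $\theta_1=1/a\le\theta_*$. Moreover $\theta_{k+1}\le2\theta_k+2k/a_k\le4\theta_k$. If $\theta>\theta_*$, some $\theta_k$ thus lies in $[\theta_*/4,\theta_*]$. Restricting to $J=[k]$ gives $\mathrm{TV}\ge c$. This proves the lower bounds.

Now suppose $\theta\ge3$. Let $q=\lfloor(\theta/3)^{1/3}\rfloor\le d$ and $l=\lfloor d/q\rfloor$. For each of the $q$ disjoint sets $\{r,r+q,\dots,r+(l-1)q\}$, $r\in[q]$, the corresponding value of $\theta$ is at least
$$\theta'=\sum_{u=1}^l\frac{u(l+1-u)}{a_{uq}}.$$
Grouping the indices $j\ge q$ according to $uq\le j<(u+1)q$, and using $d\le a$ for $j<q$, gives $\theta\le q^2+2q^3\theta'$. Hence $\theta'\ge1$, and each block has Hellinger affinity at most $1-c$. Affinities multiply over independent blocks, so $1-\mathrm{TV}\le(1-c)^q$.

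(c) We first show that $\mathbb EP_2=-\tau^2/2$. Fix $(d,\nu,\Omega)$ and consider the parameters $(\lambda\nu,\lambda\Omega)$ as $\lambda\to\infty$. The law of $\Delta$ under $\mathbb Q$ does not depend on $\lambda$. Integrate (10) over $\{R\le\lambda^{1/6}\}$. By Lemma 4(ii), the complement has probability smaller than any power of $\lambda^{-1}$ under both laws. We obtain
$$1=1+\lambda^{-1}\,\mathbb E\big(P_2+\tfrac12P_1^2\big)+O_{d,\nu,\Omega}(\lambda^{-3/2}),$$
which proves the identity.

Let $Z$ be standard normal. For an element $P_1$ of the third chaos with variance $\tau^2$, the Wasserstein distance to $\tau Z$ is at most $\tau^{-1}\{\operatorname{Var}(\frac13|\nabla P_1|_A^2)\}^{1/2}$ [15, Theorems 5.1.3 and 5.2.6]. By Lemma 4(iii), this is $O(\sqrt{d/a})$, and also $\mathbb E|P_2+\tau^2/2|=O(\tau\sqrt{d/a})$. Since $\mathbb Ef(\tau Z-\tau^2/2)=\operatorname{erf}(\tau/\sqrt8)$, (22) with $N=2$ gives
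$$\big|\mathrm{TV}-\operatorname{erf}(\tau/\sqrt8)\big|\le C(1+\tau^2)\sqrt{d/a}.$$
This proves (c) when $\tau^2\le C'\log^3(a/d)$. Otherwise, for a large enough universal $C'$, both quantities are within $C\sqrt{d/a}$ of 1, by (b). $\square$

## Appendix A. Technical computations

The first three lemmas expand the function $\phi$ of (13). For $d=1$ this is Debye's expansion, whose error bounds are classically derived from the Bessel equation [16, Chapter 10]. For matrix argument, Anderson [1] used differential equations to obtain an expansion for large eigenvalues. Butler and Wood [5] gave a Laplace approximation, and Bagyan and Richards [2] bounded truncations of the zonal series. The analogue of the pair term $\Phi_0$ below appears in the large-dimension solution of the unitary problem by Brézin and Gross [3]. Our argument needs the particular weights $\mathcal W_k$, so we give a full proof.

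Let $b(x)=x-m^2/x$, $b_i=b(s_i)$ and $\partial_i=\partial/\partial s_i$. On symmetric functions of $s$, define
$$\mathcal Ef=\sum_is_i\partial_if,\qquad \mathcal G(f,\tilde f)=\sum_ib_i\,\partial_if\,\partial_i\tilde f,\qquad \mathcal Df=\sum_i\partial_i(b_i\partial_if)+\sum_{i<j}\frac{b_i\partial_if-b_j\partial_jf}{s_i-s_j}.$$
Put $\Phi_0=-\frac12\sum_{i\le j}\log(s_i+s_j)$.

A *kernel of order* $k\ge1$ is a function $\kappa(m;x_1,\dots,x_r)$, with $1\le r\le k+2$, having the following properties. It is holomorphic on $\mathbb C\times\{\operatorname{Re}x>0\}^r$, real at real points, and homogeneous of degree $-k$ in $(m,x)$. For every $L\ge1$, it satisfies
$$|\kappa|\le\frac{C_{\kappa,L}}{(\min_v|x_v|)^{k-1}\max_v|x_v|}\quad\text{when all }x_v\in D_L=\{x\ne0:\max(|m|,|x|)\le L\operatorname{Re}x\}. \tag{23}$$
Let $\mathcal C_k$ consist of the finite sums of expressions $\sum_{i_1,\dots,i_r}\kappa(m;s_{i_1},\dots,s_{i_r})$, where the kernels have order $k$ and do not depend on $d$.

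**Lemma 1.** *There are $\Phi_k\in\mathcal C_k$, $k\ge1$, with $\Phi_1$ given by (4), such that*
$$-2\mathcal E\Phi_{k+1}=\mathcal D\Phi_k+\sum_{j=0}^k\mathcal G(\Phi_j,\Phi_{k-j}),\qquad k\ge0. \tag{24}$$
*For $k\ge1$, each term on the right belongs to $\mathcal C_{k+1}$. Moreover $\Phi_k=O_k(\mathcal W_k)$ when all $s_i\in D_3$.*

**Proof.** Put $p_{ij}=1/(s_i+s_j)$, so that $\partial_i\Phi_0=-\frac12\sum_kp_{ik}-\frac1{4s_i}$. For $k=0$, the right side of (24) is linear in the function $b$. With $x$ in place of $b(x)$,
$$\mathcal D\Phi_0=-\frac14\sum_{i,j,k}s_kp_{ik}p_{jk}-\frac18\sum_{i,j}p_{ij}+\frac{t_1}8,\qquad \mathcal G(\Phi_0,\Phi_0)=\frac14\sum_{i,j,k}s_kp_{ik}p_{jk}+\frac14\sum_{i,j}p_{ij}+\frac{t_1}{16}.$$
With $1/x$ in place of $b(x)$,
$$\mathcal D\Phi_0=\frac14\sum_{i,j,k}\frac{s_i+s_j+s_k}{s_is_j}p_{ik}p_{jk}+\frac14\sum_{i,j}\frac{2s_i+s_j}{s_i^2}p_{ij}^2+\frac{t_1t_2}4+\frac{3t_3}8,$$
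$$\mathcal G(\Phi_0,\Phi_0)=\frac14\sum_{i,j,k}\frac{p_{ik}p_{jk}}{s_k}+\frac14\sum_{i,j}\frac{p_{ij}}{s_i^2}+\frac{t_3}{16}.$$
The triple sums cancel in the first case and add up to $t_1^3/4$ in the second. After symmetrizing the double sums, the total is
$$\frac18\sum_{i,j}p_{ij}+\frac{3t_1}{16}-\frac{m^2}{16}\Big(4t_1^3+12t_1t_2+7t_3-6\sum_{i,j}\frac{p_{ij}}{s_is_j}\Big)=-2\mathcal E\Phi_1 .$$
Since $|m/x|\le L$ on $D_L$, we have $\Phi_1\in\mathcal C_1$.

For the induction, let $\kappa$ be a kernel of order $k$. We use four closure properties.

1. The functions $x_v\partial_v\kappa$ and $b(x_v)\partial_v\kappa$ have order $k$. This is Cauchy's estimate, since the disc of radius $\frac12\operatorname{Re}x$ about $x\in D_L$ lies in $D_{3L}$. Identifying two variables also preserves the order.
2. If $x'$ is a new variable, then $\kappa/x_v$, $\kappa/(x_v+x')$, and the divided difference of $\kappa$ between $x_v$ and $x'$ have order $k+1$. For the second, use $|x_v+x'|\ge\max(|x_v|,|x'|)/L$. For the third, integrate $\partial_v\kappa$ along a segment in the convex set $D_L$ if $\frac12\le|x_v/x'|\le2$. Otherwise use $|x_v-x'|\ge\frac12\max(|x_v|,|x'|)$.
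3. If $\kappa'$ has order $k'$ and shares exactly one variable $x$ with $\kappa$, then $\kappa\kappa'/x$ has order $k+k'+1$.
4. The function $\int_1^\infty\kappa(m;\lambda x)\,d\lambda/\lambda$ has order $k$, and $-\sum_vx_v\partial_v$ maps it to $\kappa$.

If $f\in\mathcal C_k$, then $b_i\partial_if=\xi(s_i;s)$, where $\xi(x;s)$ is a sum of kernels of order $k$ with one variable equal to $x$ and the others summed. The sum over $i<j$ in $\mathcal Df$ is half the full double sum of divided differences of $\xi(\cdot\,;s)$, minus half its diagonal. Properties 1 and 2 thus give $\mathcal Df,\ \mathcal G(\Phi_0,f)\in\mathcal C_{k+1}$. Property 3 gives $\mathcal G(\mathcal C_k,\mathcal C_{k'})\subset\mathcal C_{k+k'+1}$. Property 4 then solves (24) in $\mathcal C_{k+1}$.

The final bound follows by summing (23), using $r\le k+2$ and $\max_v|x_v|\ge\frac12|x_1+x_r|$. $\square$

The next lemma supplies a boundary condition at infinity. No uniformity in $d$ is needed.

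**Lemma 2.** *Fix $d$ and $\nu\ge12d$. Then $\phi$ is bounded on $[m,\infty)^d$, and $\phi(s)\to0$ as $\min_is_i\to\infty$.*

**Proof.** Take $\Omega=\operatorname{diag}(s_i-m)$, so that $a_i=s_i+\delta$. By (1), (3), (13) and Fourier inversion,
$$e^{\phi(s)}\prod_{i\le j}\Big(\frac{a_i+a_j}{s_i+s_j}\Big)^{1/2}=\frac{K(2mI+\Omega)}{g(\nu I+\Omega)}=\frac{\int_{\mathcal S^d}J(\Theta)\,d\Theta}{\int_{\mathcal S^d}e^{-\frac12\operatorname{tr}(A\Theta^2)}d\Theta}, \tag{25}$$
where $J(\Theta)$ is $e^{i\delta\operatorname{tr}\Theta}$ times the exponential of (2) at $H=i\Theta$. Integrability of $J$ follows from the next bound.

Substitute $\Theta=Z(I-Z^2)^{-1/2}$ with $\|Z\|<1$. The Jacobian $\mathrm{Jac}$ is the product, over $i\le j$, of the divided differences of $x/\sqrt{1-x^2}$ at the eigenvalues of $Z$. Hence $1\le\mathrm{Jac}\le\det(I-Z^2)^{-3d/2}$, and
$$|J|\,\mathrm{Jac}\le\det(I-Z^2)^{\nu/4-3d/2}\,e^{-\frac12\operatorname{tr}(\Omega Z^2)}\le e^{-\frac14\operatorname{tr}(AZ^2)}.$$
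So the ratio (25) is at most $2^{n/2}$. The contribution of $\{\operatorname{tr}(AZ^2)>u\}$ to it tends to 0 as $u\to\infty$, uniformly in $(\nu,\Omega)$. On the complement, $\|Z\|^2\le u/a$, and (2) gives $J\,\mathrm{Jac}=e^{-\frac12\operatorname{tr}(AZ^2)}\{1+O_{d,u}(a^{-1/2})\}$ for large $a$. Thus (25) tends to 1 as $a\to\infty$, uniformly in $\nu\ge12d$ and $\Omega$.

This proves the limit and the upper bound. Since $a\ge\nu/2$, it also proves the lower bound for all sufficiently large $\nu$.

For the remaining $\nu$, put $\sigma_i=\sqrt{y_i}$ and
$$\tilde\phi_\nu(\sigma)=\log{}_0F_1(\tfrac\nu2;\tfrac Y4)-\sum_i\{\sigma_i-m\log(1+\sigma_i)\}+\frac12\sum_{i\le j}\log(1+\sigma_i+\sigma_j).$$
For fixed $\nu$, this differs from $\phi$ by a bounded function. Each term of the zonal series of ${}_0F_1$ is a nonnegative number divided by a product of positive affine functions of $\nu$, so it is log-convex in $\nu$. Hence $\tilde\phi_\nu(\sigma)$ is convex in $\nu$. Its boundedness at two large values of $\nu$ gives a lower bound, uniform in $\sigma$, at each smaller value. $\square$

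**Lemma 3.** *For $N\ge1$, $\nu\ge C_Nd$ and $s\in[m,\infty)^d$,*
$$\phi(s)=\sum_{k=1}^N\Phi_k(m;s)+O_N(\mathcal W_{N+1}(s)).$$

**Proof.** *A comparison principle.* The function $F(\sigma)={}_0F_1(\frac\nu2;\frac14\operatorname{diag}(\sigma_i^2))$ is smooth and positive on $\mathbb R^d$, and invariant under permutations and sign changes. In these variables, the differential equations for ${}_0F_1$ [14, Theorem 7.5.6] read $\mathcal A_iF=F$ for $i\in[d]$, where
$$\mathcal A_i=\partial_{\sigma_i}^2+\frac{2m+1}{\sigma_i}\partial_{\sigma_i}+\frac12\sum_{j\ne i}\Big(\frac{\partial_{\sigma_i}-\partial_{\sigma_j}}{\sigma_i-\sigma_j}+\frac{\partial_{\sigma_i}+\partial_{\sigma_j}}{\sigma_i+\sigma_j}\Big).$$
At a maximum of a smooth invariant function $v$ we have $\mathcal A_iv\le0$. Indeed, each quotient is zero there unless its denominator vanishes. In that case its continuous extension is a positive multiple of a second directional derivative.

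Let $s_i=\sqrt{m^2+\sigma_i^2}$ and $\psi=\sum_i\{s_i-m\log(s_i+m)\}+\chi(s)$, with $\chi$ smooth and symmetric. Since $\sigma_i\partial_{\sigma_i}=b_i\partial_i$, we have $q_i:=\sigma_i\partial_{\sigma_i}\psi=s_i-m+b_i\partial_i\chi$. Using $\sigma_i^2=s_ib_i$,
$$e^{-\psi}\mathcal A_ie^\psi=\frac{b_i\partial_iq_i+q_i^2+2mq_i}{s_ib_i}+\sum_{j\ne i}\frac{q_i-q_j}{s_i^2-s_j^2}.$$
Multiplying by $s_i$ and summing gives
$$\sum_is_i\big(e^{-\psi}\mathcal A_ie^\psi-1\big)=\mathcal N[\chi]:=2\mathcal E\chi+n+\mathcal D\chi+\mathcal G(\chi,\chi).$$
Consequently $\mathcal N[\Phi_0+\phi]=0$. Since $e^{-\psi}\mathcal A_ie^\psi=\mathcal A_i\psi+(\partial_{\sigma_i}\psi)^2$, we also have
$$\mathcal N[\chi]\le\mathcal N[\tilde\chi]\quad\text{at any maximum point of }\chi-\tilde\chi\text{ on }[m,\infty)^d. \tag{26}$$

*A barrier.* Put $\eta=d/m\le1$, $\chi_N=\sum_{k=0}^N\Phi_k$ and $\beta=d^{N+1}t_1t_N$. By (24) and $2\mathcal E\Phi_0=-n$, the function $\mathcal N[\chi_N]$ is a sum of elements of $\mathcal C_k$ with $N+1\le k\le2N+1$. By (23), each of them is $O_N(d^kt_1t_{k-1})=O_N(\beta)$.

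We have $\partial_i\Phi_0=O(\eta)$. Property 1 in the proof of Lemma 1 gives $\partial_i\Phi_k=O_k(\eta^{k+1})$. Directly, $\partial_i\beta=O_N(\eta)$, $\partial_i\beta\le0$ and $\mathcal E\beta=-(N+1)\beta$. Since $0\le b_i\le s_i$, it follows that
$$|\mathcal G(\chi_N,\beta)|+\mathcal G(\beta,\beta)=O_N(\eta\beta).$$
The derivative of $b(x)x^{-k-1}$ is $O_k(x^{-k-1})$ on $[m,\infty)$, so $\mathcal Dt_k=O_k(d\,t_{k+1})=O_k(\eta t_k)$. Also $\mathcal G(t_1,t_N)\le Nt_{N+2}$. The product rule $\mathcal D(f\tilde f)=f\mathcal D\tilde f+\tilde f\mathcal Df+2\mathcal G(f,\tilde f)$ then gives $\mathcal D\beta=O_N(\eta\beta)$.

Altogether, for $\mu\ge1$,
$$\pm\mathcal N[\chi_N\pm\mu\beta]=-2(N+1)\mu\beta+O_N\big((1+\eta\mu^2)\beta\big).$$
Choose $\mu$ large and then $\eta$ small, both depending only on $N$. We obtain
$$\pm\mathcal N[\chi_N\pm\mu\beta]\le-\beta. \tag{27}$$

*Conclusion.* Fix $d$, $\nu$ and a sign, and let $v=\pm(\Phi_0+\phi-\chi_N)-\mu\beta$. By Lemmas 1 and 2, $v$ is bounded and tends to 0 as $\min_is_i\to\infty$. Suppose that $v(s^*)>0$ for some $s^*$.

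Put $\zeta=\sum_i\log(s_i/m)\ge0$. For $u>0$, the function $v-u\zeta$ attains its maximum at some point $s^u$. For small $u$ we have $v(s^u)\ge v(s^*)/2$. Hence $\min_is_i^u$ stays bounded as $u\to0$, and $\beta(s^u)$ stays bounded away from 0.

The functions $\mathcal E\zeta$, $\mathcal D\zeta$, $b_i\partial_i\zeta$ and $\partial_i\zeta$ are bounded. So (26) and (27) give, at $s^u$,
$$0\le\pm\mathcal N[\chi_N\pm(\mu\beta+u\zeta)]\le-\beta(s^u)+O_{d,\nu,N}(u),$$
which is impossible for small $u$. Thus $|\phi-\sum_{k=1}^N\Phi_k|\le\mu\beta$.

Finally, $t_N\le t_1(\min_is_i)^{1-N}$ and $1/(s_is_j)\le2/\{(s_i+s_j)\min_ls_l\}$, so $\beta\le4\mathcal W_{N+1}$. $\square$

The last lemma collects the probabilistic estimates used in Theorems 2 and 3. Under $\mathbb Q$, the matrix $B$ is a standard Gaussian vector for the inner product $\langle H,H'\rangle_A=\operatorname{tr}(HAH')$. We write $\nabla$ for the corresponding gradient.

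**Lemma 4.** *Let $\nu\ge2d$.*

(i) *Under $\mathbb Q$, $P_1$ lies in the third Wiener chaos and has variance $\tau^2$. The comparison in (8) holds, and $d/a+\rho=O(\tau^2)$.*

(ii) *Under both $\mathbb P$ and $\mathbb Q$, for every $\alpha\ge0$,*
$$\mathbb E\,\varepsilon^\alpha=O_\alpha\big((d/a)^{\alpha/2}\big),\qquad \mathbb E[\Xi\varepsilon^\alpha]=O_\alpha\big(\tau^2(d/a)^{\alpha/2}\big).$$

(iii) *Under $\mathbb Q$, $\operatorname{Var}P_2+\operatorname{Var}(|\nabla P_1|_A^2)=O(\tau^2d/a)$.*

**Proof.** In this proof, $p_{ij}=1/(a_i+a_j)$. Under either law, the entries $B_{ij}$, $i\le j$, are centered and uncorrelated, with variances $(1+\mathbf 1_{\{i=j\}})p_{ij}$.

(i) Differentiating (6) gives
$$\nabla P_1=B^2-V-\tfrac12A^{-1}\Lambda\Omega. \tag{28}$$
We have $\mathbb EB^2=\Lambda$ and $\mathbb E(B\Omega B)=(d+1)I-(2A-\Omega)\Lambda$, so $\mathbb E\nabla P_1=0$. An odd cubic polynomial with centered gradient lies in the third chaos.

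With $w_{ijk}=\nu+\omega_i+\omega_j+\omega_k$, the cubic monomials of $P_1$ are
$$w_{ijk}B_{ij}B_{jk}B_{ik}\ \ (i<j<k),\qquad \tfrac12w_{iik}B_{ii}B_{ik}^2\ \ (i\ne k),\qquad \tfrac16w_{iii}B_{ii}^3 .$$
Summing the variances of the corresponding Hermite products gives $\tau^2$.

For $i\le j\le k$ we have $a_k\le w_{ijk}\le3a_k$. So each summand of $\tau^2$ is $\asymp1/a_j$, which proves the comparison in (8). The terms with $j=1$ give $d/a=O(\tau^2)$. Finally,
$$\rho\le2\sum_{i,j,k}p_{ij}\le2\sum_{i,j,k}\frac1{\operatorname{median}(a_i,a_j,a_k)}=O(\tau^2).$$

(ii) By (2), $\log\mathbb Ee^{\langle H,B\rangle_A}\le|H|_A^2$ under $\mathbb P$ when $\|H\|\le1/2$. The same is true under $\mathbb Q$. For unit vectors $x,y$, the functional $B\mapsto x^\top\Delta y$ has norm at most 1. As $d\le a$, it follows that $\mathbb Ee^{\frac12\sqrt d\,x^\top\Delta y}\le e^{d/4}$.

The unit sphere has a $\frac14$-net of at most $9^d$ points, and $\|\Delta\|\le2\max x^\top\Delta y$ over $x,y$ in this net. A union bound gives
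$$\Pr\big(R>(2u+1)\sqrt d\big)\le81^de^{d/4-ud/2}\le e^{-ud/4},\qquad u\ge20 .$$
This proves the first estimate. With (21), it also gives
$$\mathbb E\big[\Xi\varepsilon^\alpha\mathbf 1_{\{R>41\sqrt d\}}\big]=O_\alpha(a^{-1-\alpha/2}).$$
It therefore suffices to prove $\mathbb E\Xi=O(\tau^2)$.

The last display and $\mathbb E\operatorname{tr}B^2=\operatorname{tr}\Lambda$ show that $\mathbb E[R^2\operatorname{tr}B^2]=O(\tau^2)$. By (28), $|V|_A\le|\nabla P_1|_A+R\|B\|_F+\sqrt\rho$. Since $\mathbb E_{\mathbb Q}|\nabla P_1|_A^2=3\tau^2$, this settles the case of $\mathbb Q$.

The two laws have the same covariances, so
$$\mathbb E_{\mathbb P}|V|_A^2-\mathbb E_{\mathbb Q}|V|_A^2=\frac12\sum_{i,j,k,l}p_{ij}\,\omega_k\omega_l\,\operatorname{cum}_{\mathbb P}(B_{ik},B_{kj},B_{jl},B_{li}).$$
By (2), this joint cumulant is $O\big(p_{ik}p_{kj}p_{jl}p_{li}\max(a_i,a_j,a_k,a_l)\big)$. By symmetry, assume $a_i\le a_j$ and $a_k\le a_l$. Then $p_{jl}\max(a_j,a_l)$, $\omega_kp_{ik}$ and $\omega_lp_{li}$ are at most 1. Each summand is thus $O(p_{ij}/a)$, and the sum is $O(\rho d/a)=O(\tau^2)$.

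(iii) Let $\partial_H$ be the derivative in a direction $H$ with $|H|_A=1$. By (11),
$$|\partial_HV|_A\le2\varepsilon,\qquad |\partial_H(B^2)|_A\le2\varepsilon,\qquad d\,\|B\|_F\|H\|_F\le\varepsilon\sqrt\Xi .$$
Moreover $|B^2|_A$, $|V|_A$ and $|\Lambda|_A$ are at most $\sqrt\Xi$. Differentiate (7) and (28), using (12) for the $\operatorname{Tr}$ term. This shows that $\partial_HP_2$ and $\partial_H|\nabla P_1|_A^2$ are both $O(\varepsilon\sqrt\Xi)$. The Gaussian Poincaré inequality and (ii) finish the proof. $\square$
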